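# Regularity in shape optimization under convexity constraint: arbitrary surface tensions and spectral constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lamboley and Prunier showed that convex bodies minimizing the perimeter plus a perturbative term are $C^{1,1}$. We strengthen this theorem in two directions. First, the perimeter may be anisotropic, with any Wulff shape $W$, crystalline ones included: every optimal shape then has a dilate of $W$ as a Minkowski summand. Second, one may prescribe the value of a further functional, such as an eigenvalue. Regularity persists for almost every prescribed value. For smooth energies, it persists for every value of the first Dirichlet eigenvalue or of the torsional rigidity, apart from the value taken by the ball. For the first eigenvalue, this answers a question of Lamboley and Prunier in all dimensions. We also extend to all dimensions the description by Ftouhi and Lamboley of the Blaschke–Santaló diagram of volume, perimeter and first eigenvalue. The proofs rest on a mixed volume inequality for the openings of a convex body.

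## 1 Introduction

We consider isoperimetric problems in which only convex competitors are allowed, and we ask how smooth their solutions are. Let $N\ge2$ and let $\mathcal K^N$ be the class of convex bodies of $\mathbb R^N$, that is, compact convex sets with interior points. The model problem is
$$\min\{P(K)+R(K),\ K\in\mathcal A\},$$
where $P$ is the perimeter and $\mathcal A$ is one of the classes
$$\mathcal A_1=\{K\in\mathcal K^N,\ K\subset D\},\qquad \mathcal A_2=\{K\in\mathcal K^N,\ K\subset D,\ |K|=V_0\}.$$
In $\mathcal A_1$ the set $D\subset\mathbb R^N$ is arbitrary. In $\mathcal A_2$ it is convex, and $0<V_0<|D|\le+\infty$.

We call $R:\mathcal K^N\to\mathbb R$ *admissible* if for all convex bodies $D'\subset D''$ there is $C$ such that
$$|R(K)-R(K')|\le C|K\Delta K'|\qquad\text{whenever } D'\subset K,K'\subset D''. \tag{1}$$
The torsional rigidity $\tau$, the Dirichlet eigenvalues $\lambda_n$ and the Neumann eigenvalues $\mu_n$ are admissible. Indeed, [LP, Theorem 3.2] gives (1) for nested bodies, and one compares $K$ and $K'$ with $K\cap K'$. Hence
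$$R(K)=F\big(|K|,\tau(K),\lambda_1(K),\dots,\lambda_n(K),\mu_1(K),\dots,\mu_n(K)\big) \tag{2}$$
is admissible for every locally Lipschitz $F$. Lamboley and Prunier [LP, Theorem 1.1] proved that for such $R$ the solutions of the model problem are $C^{1,1}$.

We allow a more general surface energy and one more constraint. Fix any $W\in\mathcal K^N$ with $0\in\operatorname{Int}W$. Let $h_W$ be its support function, and set
$$P_W(K)=\int_{\partial K}h_W(\nu)\,d\mathcal H^{N-1},$$
where $\nu$ is the outer normal. We say that $K$ is *$W$-regular* if $K=L+rW$ for some $r>0$ and some compact convex set $L$.

If $W$ is the unit ball, then $P_W=P$ and a $W$-regular body is $C^{1,1}$, since its normal is $(x-\pi_L(x))/r$, with $\pi_L$ the projection onto $L$. If $W$ is a polytope, a $W$-regular body has a facet parallel to each facet of $W$.

Given a second functional $G$ and a level $\ell\in\mathbb R$, we also consider
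$$\min\{P_W(K)+R(K),\ K\in\mathcal A,\ G(K)=\ell\}. \tag{3}$$

**Theorem 1.1.** *Let $R$ and $G$ be admissible, for instance of the form (2), and let $\mathcal A$ be $\mathcal A_1$ or $\mathcal A_2$.*

- *(i) Every minimizer of $P_W+R$ in $\mathcal A$ is $W$-regular.*
- *(ii) For almost every $\ell\in\mathbb R$, every solution of (3) is $W$-regular.*

*Suppose now that $\mathcal A=\{K\in\mathcal K^N,\ |K|=V_0\}$.*

- *(iii) If $G=\lambda_n$ and $\ell>32\pi^2N^3n^2V_0^{-2/N}$, every solution of (3) is $W$-regular.*
- *(iv) Let $G=\lambda_1$ or $G=\tau$. Assume that $h_W\in C^2(\mathbb R^N\setminus\{0\})$ and that $R(K)=F(|K|,\tau(K),\lambda_1(K))$ with $F$ of class $C^2$. Then, for every $\ell$, every solution of (3) is $W$-regular or is a ball.*

*In particular, for the Euclidean perimeter, all these solutions are of class $C^{1,1}$.*

The Euclidean case of (i) is the theorem of [LP]. Assertions (ii)–(iv) go beyond it already for $P$. For example, (ii) with $G(K)=|K|$ shows that the container need not be convex, for almost every prescribed volume. Section 3.3 shows that the conclusion of (i) is optimal and that exceptional levels can occur in (ii).

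**Motivations:** Anisotropic perimeters model the surface energy of crystals, and polytopal Wulff shapes are the typical case there. The additional constraint comes from Blaschke–Santaló diagrams, whose boundaries are described by problems such as
$$\min\{P(K),\ K\in\mathcal K^N,\ |K|=V_0,\ \lambda_n(K)=\ell_0\}, \tag{4}$$
$$\max\{\lambda_n(K),\ K\in\mathcal K^N,\ |K|=V_0,\ P(K)=p_0\}. \tag{5}$$
Ftouhi and Lamboley [FL] obtained $C^{1,1}$ regularity for $N=2$ and $n=1$. All other cases are left open in the remark that closes [LP, Section 3.2.2]. We obtain the following.

**Corollary 1.2.** *Let $N\ge2$ and $V_0>0$.*

- *If $n=1$, all solutions of (4) and (5) are $C^{1,1}$, for all $\ell_0$ and $p_0$.*
- *If $n\ge2$, the same holds for (4) when $\ell_0$ lies outside a bounded set of measure zero, and for (5) when $p_0$ is large enough.*

We do not settle the remaining levels for $n\ge2$.

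A minimizer of $P(K)+F(|K|,\lambda_1(K))$ in $\mathcal K^N$ solves a problem (4) with $n=1$. It is therefore $C^{1,1}$ for an arbitrary function $F$, even a discontinuous one.

**State of the art:** In the plane, $C^{1,1}$ regularity was obtained in [LNP] from an Euler–Lagrange equation. The proof in [LP] cuts the body by hyperplanes, following an unpublished argument of Caffarelli, Carlier and Lions. Prunier [Pr] gave a uniform version of it. The cutting method has also been developed for principal–agent problems [MRZ, CFZ]. It uses the uniform convexity of the integrand, which is not available for a general $W$.

Our competitors are unions of translates of $rW$. Such sets describe the solutions of the isoperimetric and Cheeger problems in planar convex domains [SZ, KL, KN]. The interior Wulff shape condition is a usual notion of regularity for anisotropic curvature problems, see for instance [CCMN].

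We also use linear deformations. Faifman and Polterovich [FP] recently proved, by Gaussian methods, a log-convexity property of $\lambda_1$ under positive definite deformations of a convex body, and deduced that the minimizing position is unique. We need the second derivative along such deformations to be positive. Strict convexity alone does not give this, and we include a complete proof.

**Strategy of proof and plan of the paper:**

1. In Section 2.1 we replace $K$ by the union $K_r$ of the translates of $rW$ that it contains. This lowers $P_W$ by at least $|K\setminus K_r|/r$, which yields a characterization of quasi-minimizers.
2. In Section 2.2 we restore the volume and prove (i). We then prove (ii) by showing that an irregular solution forces the value of (3) to have an infinite one-sided derivative in $\ell$.
3. In Section 2.3 we restore the constraint $G=\ell$ as well. The difficulty is that $K$ may be critical for $G$. We then use a second-order deformation, and choose its sign so that the first-order change of the energy is favourable.
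4. In Section 3 we construct these deformations for $\lambda_n$ and $\tau$, prove (iii) and (iv), and give the applications. A symmetrization estimate is proved in the Appendix.

## 2 Regularity of optimal shapes

We use the following facts from [Sc, Section 5.1]. The mixed volume $V$ and the mixed area measure $S$ are nonnegative, symmetric and Minkowski multilinear. Moreover $V$ is continuous for the Hausdorff distance, and
$$V(C_1,\dots,C_N)=\frac1N\int_{\mathbb S^{N-1}}h_{C_1}\,dS(C_2,\dots,C_N).$$
We write $C[j]$ for $j$ copies of $C$. If $C$ is a polytope, $S(C[N-1])$ is concentrated on its facet normals. Finally,
$$P_W(K)=NV(K[N-1],W)=\frac{d}{ds}\Big|_{s=0^+}|K+sW|.$$

### 2.1 Regularity for quasi-minimizers of an anisotropic perimeter

The next definition is that of [LP], with $P_W$ in place of $P$.

**Definition 2.1.** Let $\Lambda,\varepsilon>0$. A body $K\in\mathcal K^N$ is a *$(\Lambda,\varepsilon)$-quasi-minimizer* if
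$$P_W(K)\le P_W(K')+\Lambda|K\setminus K'|$$
for every convex body $K'\subset K$ with $|K\setminus K'|\le\varepsilon$.

**Theorem 2.2.** *If $K$ is a $(\Lambda,\varepsilon)$-quasi-minimizer, then $K=L+\Lambda^{-1}W$ for some compact convex set $L$. Conversely, $K=L+rW$ is an $(N/r,\varepsilon)$-quasi-minimizer for every $\varepsilon$.*

The radius $1/\Lambda$ does not depend on $\varepsilon$, $K$, $W$ or $N$.

For $K\in\mathcal K^N$ and $r\ge0$, set
$$L_r=\{x,\ x+rW\subset K\},\qquad \rho=\max\{r,\ L_r\ne\emptyset\},\qquad K_r=L_r+rW\subset K.$$
The body $K_r$ is called the *opening* of $K$. The set $\{(x,r),\ r\ge0,\ x\in L_r\}$ is compact and convex. Hence $L_r$ and $K_r$ depend continuously on $r\in[0,\rho]$, and $K_0=K$.

**Proposition 2.3.** *For all $K\in\mathcal K^N$ and $0<r\le\rho$,*
$$P_W(K)-P_W(K_r)\ \ge\ \frac1r\,|K\setminus K_r|. \tag{6}$$

*Proof.* **Polytopes:** Suppose that $K=\bigcap_i\{x\cdot\nu_i\le c_i\}$ is a polytope and that $r<\rho$. Then
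$$L_s=\bigcap_i\{x\cdot\nu_i\le c_i-sh_W(\nu_i)\},$$
so $Q=\{(x,s),\ 0\le s\le r,\ x\in L_s\}$ is a polytope. The heights of its vertices divide $[0,r]$ into finitely many intervals. Let $[a,b]$ be one of them.

The part of $Q$ between heights $a$ and $b$ is the convex hull of its top and bottom slices. Thus $s\mapsto h_{L_s}$ and $s\mapsto h_{K_s}$ are affine on $[a,b]$. Set
$$\psi=-\partial_sh_{K_s}=\frac{h_{K_a}-h_{K_b}}{b-a}.$$
We have $\psi\ge0$, because $L_b+(b-a)W\subset L_a$.

Fix $s\in(a,b)$. Every facet normal of $L_s$ is some $\nu_i$ for which $h_{K_s}(\nu_i)=c_i$. The affine function $s'\mapsto h_{K_{s'}}(\nu_i)$ is at most $c_i$ on $[a,b]$, so it is constant. Therefore $\psi$ vanishes at all facet normals of $L_s$. It follows that the polynomial
$$q(\sigma)=\int\psi\,dS\big((L_s+\sigma W)[N-1]\big)$$
has nonnegative coefficients and satisfies $q(0)=0$. In particular $sq'(s)\ge q(s)$.

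By multilinearity,
$$-\frac d{ds}|K_s|=\int\psi\,dS(K_s[N-1])=q(s),$$
$$-\frac d{ds}P_W(K_s)=(N-1)\int\psi\,dS(K_s[N-2],W)=q'(s)\ge\frac{q(s)}r.$$
So the continuous function $s\mapsto P_W(K_s)-|K_s|/r$ is nonincreasing on $[0,r]$. This is (6).

**General case:** Take polytopes $K^{(j)}$ decreasing to $K$, with $K\subset\operatorname{Int}K^{(j)}$. The first part applies to them for every $r\le\rho$. The compact sets $\{x,\ x+rW\subset K^{(j)}\}$ decrease to $L_r$, so they converge to it in the Hausdorff distance. Thus (6) passes to the limit. ∎

**Proof of Theorem 2.2:** Let $K$ be a $(\Lambda,\varepsilon)$-quasi-minimizer and let $\delta_r=|K\setminus K_r|$. By (6), we cannot have $0<\delta_r\le\varepsilon$ when $r<1/\Lambda$. Since $\delta_r$ is continuous and $\delta_0=0$, we get $K=K_r$ for all $r\le\min\{\rho,1/\Lambda\}$.

It remains to exclude $\rho<1/\Lambda$. In that case $K=L+\rho W$, and $|L|=0$ by maximality of $\rho$. Translate so that $0\in L$. We have
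$$|\theta L+sW|=\sum_{j=1}^Nc_j\theta^{N-j}s^j,\qquad P_W(\theta L+sW)=\sum_{j=1}^Njc_j\theta^{N-j}s^{j-1},$$
with $c_j\ge0$. For $0<\theta<1$, let $K'=\theta L+\rho W$ if $L\neq\{0\}$, and $K'=\theta K$ otherwise. In both cases $K'\subsetneq K$ and
$$P_W(K)-P_W(K')\ge\rho^{-1}|K\setminus K'|.$$
In the first case this follows from the formulas above, and in the second from $N(1-\theta^{N-1})\ge1-\theta^N$. Taking $\theta$ close to $1$ contradicts quasi-minimality.

Conversely, let $K=L+rW$ and $K'\subset K$. We have $rS(\dots,W)\le S(\dots,K)$, and telescoping gives
$$\begin{aligned}P_W(K)-P_W(K')&=\sum_{j=0}^{N-2}\int(h_K-h_{K'})\,dS(K[j],K'[N-2-j],W)\\&\le\frac1r\sum_{j=0}^{N-1}\int(h_K-h_{K'})\,dS(K[j],K'[N-1-j])=\frac Nr|K\setminus K'|.\qquad ∎\end{aligned}$$

### 2.2 Regularity with volume constraint and at almost every level

From now on $J=P_W+R$. The letter $C$ denotes constants that do not depend on the small parameters $r$ and $t$. We restore the volume by a Minkowski combination, as in [LP, Lemma 2.11].

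**Lemma 2.4.** *Suppose that $K\in\mathcal A$ is not $W$-regular, so that $\delta_r=|K\setminus K_r|>0$ for $r>0$. Then there is a continuous path $r\in[0,r_0]\mapsto\widetilde K_r\in\mathcal A$ with $\widetilde K_0=K$ and*
$$|\widetilde K_r\Delta K|\le2\delta_r,\qquad P_W(\widetilde K_r)\le P_W(K)-\Big(\frac1r-C\Big)\delta_r. \tag{7}$$

*Proof.* In $\mathcal A_1$, take $\widetilde K_r=K_r$.

In $\mathcal A_2$, choose a convex body $D_0$ with $K\subsetneq D_0\subset D$. By the Brunn–Minkowski inequality, the function $\theta\mapsto|(1-\theta)K_r+\theta D_0|^{1/N}$ is concave. It is at most $V_0^{1/N}$ at $0$ and larger than $V_0^{1/N}$ at $1$. It therefore equals $V_0^{1/N}$ at exactly one point $\theta_r$. This point depends continuously on $r$, and
$$\theta_r\le\frac{V_0^{1/N}-|K_r|^{1/N}}{|D_0|^{1/N}-|K_r|^{1/N}}\le C\delta_r.$$
Set $\widetilde K_r=(1-\theta_r)K_r+\theta_rD_0$. This body contains $K_r$ and has volume $V_0$, which gives the first estimate. Multilinearity gives $P_W(\widetilde K_r)\le P_W(K_r)+C\theta_r$, and (6) gives the second. ∎

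**Proof of Theorem 1.1 (i) and (ii):** Let $K\in\mathcal A$ not be $W$-regular. By (1) and (7), for small $r>0$,
$$J(\widetilde K_r)\le J(K)-\frac{\delta_r}{2r},\qquad |G(\widetilde K_r)-G(K)|\le C\delta_r. \tag{8}$$
The first inequality proves (i).

Let $v(\ell)\in[-\infty,+\infty]$ be the infimum in (3). Suppose that (3) has a solution $K$ which is not $W$-regular, and set $\ell_r=G(\widetilde K_r)$. By (8) and minimality, $\ell_r\ne\ell$ for small $r>0$. By continuity, $\ell_r-\ell$ has a constant sign for these $r$. Let $\mathcal E^+$ and $\mathcal E^-$ be the sets of levels obtained with each sign. By symmetry it suffices to show that $\mathcal E^+$ is negligible.

Let $\ell\in\mathcal E^+$ and $M>0$. By (8), we have $v(\ell_r)\le v(\ell)-M(\ell_r-\ell)$ for all small $r$. The corresponding values $\ell_r$ cover a right neighborhood of $\ell$. Hence $v(\ell)$ is finite and
$$\lim_{h\downarrow0}\frac{v(\ell+h)-v(\ell)}h=-\infty. \tag{9}$$

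Given an integer $k\geq 1$ and a rational interval $I$ of length less than $1/k$, set
$$\mathcal E_{k,I}=\{\ell\in\mathcal E^+\cap I,\ |v(\ell)|\le k,\ v\le v(\ell)\text{ on }(\ell,\ell+1/k)\}.$$
These countably many sets cover $\mathcal E^+$. On $\mathcal E_{k,I}$ the function $v$ is bounded and nonincreasing, so it extends to a nonincreasing function on $\mathbb R$.

All but countably many points of $\mathcal E_{k,I}$ are limits from the right of points of $\mathcal E_{k,I}$. By (9), the extension has no finite derivative at such points. A monotone function is differentiable almost everywhere, so $\mathcal E_{k,I}$ is negligible. ∎

### 2.3 Regularity at a given level

In this section $\mathcal A=\{K\in\mathcal K^N,\ |K|=V_0\}$. We use two deformations that preserve volume and convexity.

**Linear deformations:** Let $A$ be a symmetric matrix with zero trace. Since $e^{tA}$ preserves mixed volumes,
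$$P_W(e^{tA}K)=\int_{\partial K}h_W(e^{-tA}\nu)\,d\mathcal H^{N-1}. \tag{10}$$

**Continuous Steiner symmetrization:** Choose orthonormal coordinates $(x',z)\in\mathbb R^{N-1}\times\mathbb R$, and let $[a(x'),b(x')]$ be the vertical chords of $K$. For $t\in[0,1]$, let $K^t$ be the set with chords $[a_t,b_t]$, where
$$a_t=(1-\tfrac t2)a-\tfrac t2b,\qquad b_t=(1-\tfrac t2)b-\tfrac t2a. \tag{11}$$
Then $K^t$ is a convex body of volume $|K|$, and $K\mapsto K^t$ preserves inclusions.

The upper end of a chord of $K^t+sW$ is a supremum of affine functions of $t$, and the lower end is an infimum of such functions. Thus $|K^t+sW|$ is convex in $t$. Since $|K^t|$ is constant, $P_W(K^t)$ is convex in $t$ too.

Let $\Phi_t$ denote either deformation. For $K'$ near a fixed body $K$ and $t$ small, $\Phi_tK'$ is continuous in $t$, and
$$|\Phi_tK'\Delta\Phi_tK|\le|K'\Delta K|,\qquad|\Phi_tK\Delta K|\le C|t|,\qquad P_W(\Phi_tK')\le P_W(K')+C|t|. \tag{12}$$
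The first inequality follows from $\Phi_t(K\cap K')\subset\Phi_tK\cap\Phi_tK'$.

**Theorem 2.5.** *Let $K$ solve (3). Let $A$ be symmetric with zero trace, and set $\gamma(t)=G(e^{tA}K)$. Then $K$ is $W$-regular in each of the following cases.*

- *(a) There is $c>0$ such that $t(\gamma(t)-\ell)\ge ct^2$ for small $|t|$.*
- *(b) We have $h_W\in C^2(\mathbb R^N\setminus\{0\})$, the functions $\gamma$ and $t\mapsto R(e^{tA}K)$ are $C^2$ near $0$, and $\gamma''(0)>0$. Moreover, for some direction of symmetrization and some $c>0$, we have $G(K^t)\le\ell-ct$ for small $t\ge0$.*

*Proof.* Suppose that $K$ is not $W$-regular, and take $\widetilde K_r$ from Lemma 2.4. By (1), (7) and (12),
$$|G(\Phi_t\widetilde K_r)-G(\Phi_tK)|\le C_0\delta_r, \tag{13}$$
$$J(\Phi_t\widetilde K_r)\le J(K)-\frac{\delta_r}r+C(\delta_r+|t|). \tag{14}$$

**Case (a):** By (13) and the intermediate value theorem, $G(e^{tA}\widetilde K_r)=\ell$ for some $|t|\le C_0\delta_r/c$. For small $r$, (14) contradicts the minimality of $K$.

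**Case (b):** If $\gamma'(0)\ne0$, then (a) holds for $A$ or for $-A$. So assume $\gamma'(0)=0$, and fix a small $r$.

Suppose first that $G(\widetilde K_r)\ge\ell$. By (13), $G((\widetilde K_r)^t)=\ell$ for some $0\le t\le C_0\delta_r/c$. Again (14) gives a contradiction.

Suppose now that $G(\widetilde K_r)<\ell$. Near $0$ we have $\gamma(t)\ge\ell+c't^2$ with $c'>0$. By (13) there are $t_-<0<t_+$ with
$$G(e^{t_\pm A}\widetilde K_r)=\ell,\qquad t_\pm^2\le C\delta_r.$$
Set $j_r(t)=P_W(e^{tA}\widetilde K_r)+R(e^{tA}K)$. By (10), $j_r''$ is bounded near $0$, uniformly in $r$. Choose $t\in\{t_-,t_+\}$ such that $j_r'(0)t\le0$. Then
$$J(e^{tA}\widetilde K_r)\le j_r(t)+C\delta_r\le j_r(0)+C\delta_r\le J(K)-\frac{\delta_r}r+C\delta_r.$$
For small $r$ this contradicts minimality once more. ∎

## 3 Examples and applications

### 3.1 Dirichlet eigenvalues and torsional rigidity

We now check the hypotheses of Theorem 2.5. Let $K\in\mathcal K^N$ and $\Omega=\operatorname{Int}K$. Let $A$ be symmetric with zero trace.

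The Dirichlet Laplacian of $e^{tA}\Omega$ is unitarily equivalent to the operator $H_t$ on $L^2(\Omega)$ associated with the form
$$\int_\Omega e^{-2tA}\nabla v\cdot\nabla v,\qquad v\in H^1_0(\Omega).$$
This is a self-adjoint holomorphic family of type (B). We use the following consequences [Ka, Chapter VII, §4, and Chapter IX, §2].

- Near $t=0$, the operators $H_t^{-1}$ and $e^{-H_t}$ are holomorphic in $t$. So are the first eigenvalue and, with values in $H^1_0(\Omega)$, the normalized first eigenfunction and the torsion function.
- The eigenvalues issued from $\lambda_n(K)$ form finitely many analytic branches. Each has derivative $-2\int_\Omega A\nabla u\cdot\nabla u$ at $0$, for some $L^2$-normalized eigenfunction $u$ of $\lambda_n(K)$.

**Proposition 3.1.** *If $\lambda_n(K)\operatorname{diam}(K)^2>32\pi^2N^3n^2$, then condition (a) of Theorem 2.5 holds for $G=\lambda_n$, $\ell=\lambda_n(K)$ and some $A$.*

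**Proposition 3.2.** *For every $K$ there is $A$ such that $\frac{d^2}{dt^2}\big|_{t=0}\tau(e^{tA}K)<0$.*

**Proposition 3.3.** *For every $K$ and every $A\neq0$, we have $\frac{d^2}{dt^2}\big|_{t=0}\lambda_1(e^{tA}K)>0$.*

**Proposition 3.4.** *If $K$ is not a ball, there are a direction of symmetrization and $c>0$ such that, for $t\in[0,1]$,*
$$\lambda_1(K^t)\le\lambda_1(K)-ct,\qquad\tau(K^t)\ge\tau(K)+ct.$$

Proposition 3.4 is proved in the Appendix.

**Proof of Theorem 1.1 (iii) and (iv):** Since $\operatorname{diam}(K)\ge V_0^{1/N}$, assertion (iii) follows from Proposition 3.1 and Theorem 2.5 (a). For (iv), apply Theorem 2.5 (b) to $\lambda_1$ or to $-\tau$, using Propositions 3.2–3.4. ∎

#### 3.1.1 Large levels

**Proof of Proposition 3.1:** Write $\lambda=\lambda_n(K)$. Let $I\subset K$ be a segment of length $d=\operatorname{diam}(K)$, with unit direction $e$. Let $\omega$ be any nonempty section of $\Omega$ orthogonal to $e$, and let $\eta=1/(4N)$.

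The right cylinder $(1-\eta)\omega+\eta I$ lies in $K$, so
$$\lambda\le\frac{\lambda_1(\omega)}{(1-\eta)^2}+\frac{\pi^2n^2}{\eta^2d^2},\qquad\text{hence}\qquad\lambda_1(\omega)\ge(1-2\eta)\lambda-\frac{\pi^2n^2}{\eta^2d^2}.$$
Let $u$ be a normalized eigenfunction of $\lambda$. The Poincaré inequality on each section gives
$$\int_\Omega(\partial_eu)^2\le\lambda-\inf_\omega\lambda_1(\omega)\le\frac\lambda{2N}+\frac{16\pi^2N^2n^2}{d^2}<\frac\lambda N.$$
For $A=e\otimes e-\frac1N\mathrm{Id}$, every branch issued from $\lambda$ therefore has a positive derivative at $0$. This gives (a). ∎

#### 3.1.2 Torsional rigidity

**Proof of Proposition 3.2:** Let $v_t=H_t^{-1}1$ and $u=v_0$. Set $\tau_A(t)=\tau(e^{tA}K)=\int_\Omega v_t$. Differentiating gives $\tau_A'(t)=2\int Ae^{-2tA}\nabla v_t\cdot\nabla v_t$, and then
$$\tau_A''(0)=-4\int|A\nabla u|^2+8\int|\nabla z|^2,\qquad z=\tfrac12\partial_tv_t|_{t=0}.$$
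Here $\nabla z$ is the orthogonal projection of $A\nabla u$ onto $\nabla H^1_0(\Omega)$.

Extend $u$ and $z$ by zero. The projection of $A\nabla u$ onto the larger space of all gradients in $L^2(\mathbb R^N;\mathbb R^N)$ has Fourier transform $i\xi\,|\xi|^{-2}(A\xi\cdot\xi)\,\hat u$. With the unitary normalization, this gives
$$\int|\nabla z|^2\le\int\frac{(A\xi\cdot\xi)^2}{|\xi|^2}|\hat u|^2d\xi.$$
Equality would force $\hat z=|\xi|^{-2}(A\xi\cdot\xi)\hat u$. For $A\ne0$ this is impossible: $\hat z$ and $\hat u$ are continuous, $\hat u(0)>0$, and $|\xi|^{-2}A\xi\cdot\xi$ has no limit at $0$.

Now take
$$A_1=e_1\otimes e_1-e_2\otimes e_2,\qquad A_2=e_1\otimes e_2+e_2\otimes e_1,$$
and let $\beta=\xi_1^2+\xi_2^2$. Then $\sum_i|A_i\xi|^2=2\beta$ and $\sum_i(A_i\xi\cdot\xi)^2=\beta^2$. Therefore
$$\tau_{A_1}''(0)+\tau_{A_2}''(0)<8\int\Big(\frac{\beta^2}{|\xi|^2}-\beta\Big)|\hat u|^2d\xi\le0.\qquad∎$$

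#### 3.1.3 First Dirichlet eigenvalue

We use the inequality behind the B-theorem of Cordero-Erausquin, Fradelizi and Maurey [CFM]. Consider a probability measure on a Euclidean space with density $w(y)e^{-|y|^2/2}$, where $w$ is log-concave. If $\varphi$ is smooth, $\varphi$ and $\nabla\varphi$ are square integrable, and $\mathbb E\nabla\varphi=0$, then
$$\operatorname{Var}\varphi\le\tfrac12\,\mathbb E|\nabla\varphi|^2. \tag{15}$$
Our weights $w$ have compact support. This case follows from the smooth one by cutting off $\varphi$ outside the support, convolving $w$ with a Gaussian, and correcting $\varphi$ by a linear function that tends to $0$.

The link between this Gaussian theory and the convexity of $\lambda_1$ comes from [FP]. Here we apply (15) to closed random walks, for which the centering condition holds by symmetry. We then extract a remainder term from the Cauchy–Schwarz inequality.

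**Proof of Proposition 3.3:** Write $\lambda(t)=\lambda_1(e^{tA}K)$. Fix $\xi_1,\xi_2,\xi_3\in\mathbb R^N$ with $\xi_1+\xi_2+\xi_3=0$, and let $E_i$ be multiplication by $e^{\xi_i\cdot x}$.

**Closed walks:** Fix integers $k,m\ge1$ and $p\ge3$, and set $\eta=k/m$. A closed polygon $(x_j)_{j\in\mathbb Z/mp\mathbb Z}$ in $\mathbb R^N$ is determined by $x_0$ and by the increments
$$y_j=\frac{x_j-x_{j-1}}{\sqrt{2\eta}},\qquad y\in\Sigma=\Big\{y\in(\mathbb R^N)^{mp},\ \sum_jy_j=0\Big\}.$$
Set
$$w_t(y)=\big|\{x_0\in\mathbb R^N,\ x_j\in e^{tA}K\text{ for all }j\}\big|.$$
This function has compact support, and it is log-concave by Prékopa's theorem. It is invariant under cyclic shifts of the indices. Moreover $w_t(y)=w_0(e^{-tA}y)$, where $A$ acts on each $y_j$.

Let $\mathbb E_t$ be the expectation for the probability measure $Z(t)^{-1}w_t(y)e^{-|y|^2/2}dy$ on $\Sigma$. If $\varphi$ is smooth and shift invariant, then $\mathbb E_t\nabla\varphi$ is a shift invariant vector of $\Sigma$, so it vanishes. By (15), the bilinear form
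$$Q_t(\varphi_1,\varphi_2)=\tfrac12\mathbb E_t[\nabla\varphi_1\cdot\nabla\varphi_2]-\operatorname{Cov}_t(\varphi_1,\varphi_2)$$
is positive semidefinite on such functions.

Let $\varphi_A(y)=\sum_jAy_j\cdot y_j$. The substitution $y=e^{tA}y'$ has Jacobian $1$ on $\Sigma$. Differentiating after this substitution gives
$$-(\log Z)'=\mathbb E_t\varphi_A,\qquad\frac d{dt}\mathbb E_t\varphi=Q_t(\varphi,\varphi_A).$$
Thus $-(\log Z)''=Q_t(\varphi_A,\varphi_A)\ge0$. For shift invariant $\varphi$, the Cauchy–Schwarz inequality for $Q_t$ yields
$$\Big(\frac d{dt}\mathbb E_t\varphi\Big)^2\le-\tfrac12(\log Z)''(t)\;\mathbb E_t|\nabla\varphi|^2. \tag{16}$$

**A remainder term:** We apply (16) to
$$\varphi=\sum_j\exp\big(\xi_1\cdot x_j+\xi_2\cdot x_{j+m}+\xi_3\cdot x_{j+2m}\big).$$
The $j$-th exponent equals $\xi_1\cdot(x_j-x_{j+m})+\xi_3\cdot(x_{j+2m}-x_{j+m})$. It is linear in $y_{j+1},\dots,y_{j+2m}$, with coefficients of size at most $C\sqrt\eta$. For $|t|\le1$ it is bounded on the support of $w_t$. Each $y_i$ occurs in $2m$ terms, so on this support
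$$|\nabla\varphi|^2\le C\,mp\,m^2\eta=Cm^2pk,$$
with $C$ independent of $k$, $m$ and $p$.

On $L^2(e^{tA}K)$, let $U_t=(\mathbf 1_{e^{tA}K}\,e^{\eta\Delta}\,\mathbf 1_{e^{tA}K})^m$, where $e^{\eta\Delta}$ is the heat semigroup of $\mathbb R^N$. Set
$$\alpha(t)=-\frac1{kp}\log\operatorname{tr}U_t^p,\qquad M(t)=\frac{\operatorname{tr}(E_1U_tE_2U_tE_3U_t^{p-2})}{\operatorname{tr}U_t^p}.$$
Write these traces as integrals of products of Gaussian kernels. We find that $\operatorname{tr}U_t^p$ is a constant multiple of $Z(t)$, and that $\mathbb E_t\varphi=mp\,M(t)$. So $\alpha$ is convex, and (16) reads $(M')^2\le Ck^2\alpha''$ on $[-1,1]$.

Let $0<h\le1/2$. We have $(M(h)-M(-h))^2\le2h\int_{-h}^h(M')^2$. Bounding $\alpha'(\pm h)$ by difference quotients, we get
$$\big(M(h)-M(-h)\big)^2\le Ck^2\big[\alpha(2h)-\alpha(h)-\alpha(-h)+\alpha(-2h)\big]. \tag{17}$$

**Passing to the limit:** The kernel of $U_t$ is the free heat kernel at time $k$, multiplied by the probability that a Brownian bridge lies in $e^{tA}K$ at the times $jk/m$. Let $m\to\infty$ along powers of $2$. This probability decreases to the probability of staying in $e^{tA}K$ at all times.

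A Brownian path that hits the boundary of a convex body almost surely leaves the body immediately. So the limit kernel is, almost everywhere, the Dirichlet heat kernel. By dominated convergence, $U_t$ converges in Hilbert–Schmidt norm, and the traces above converge.

Next let $p\to\infty$. Since the first eigenvalue is simple, $\alpha(t)\to\lambda(t)$, and $M(t)$ tends to
$$M_k(t)=\int_\Omega v_t\;E_1(t)\,T_t^k\,E_2(t)\,T_t^k\,E_3(t)\,v_t .$$
Here we have pulled everything back to $\Omega$: the function $v_t$ is the positive normalized first eigenfunction of $H_t$, $T_t=e^{\lambda(t)}e^{-H_t}$, and $E_i(t)$ is multiplication by $\exp(\xi_i\cdot e^{tA}x)$.

Inequality (17) passes to these pointwise limits. Dividing by $h^2$ and letting $h\to0$, we obtain
$$M_k'(0)^2\le Ck^2\lambda''(0). \tag{18}$$
In particular $\lambda''(0)\ge0$.

**The case of equality:** Suppose that $\lambda''(0)=0$. Then $M_k'(0)=0$ for all $k$.

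Let $\Pi_tg=v_t\int_\Omega v_tg$. We have $T_t^k-\Pi_t=(T_t-\Pi_t)^k$ and $\|T_0-\Pi_0\|<1$. Hence $T_t^k\to\Pi_t$ uniformly for $t$ in a complex neighborhood of $0$. On this neighborhood, $M_k(t)$ converges uniformly to
$$\prod_{i=1}^3\mathcal L_t(\xi_i),\qquad\text{where}\quad\mathcal L_t(\xi)=\int_\Omega\exp(\xi\cdot e^{tA}x)\,v_t^2\,dx.$$
These functions are holomorphic, so their derivatives at $0$ converge too.

Therefore the continuous function $q(\xi)=\partial_t\log\mathcal L_t(\xi)|_{t=0}$ satisfies $q(\xi_1)+q(\xi_2)+q(\xi_3)=0$ whenever $\xi_1+\xi_2+\xi_3=0$. It is thus linear, say $q(\xi)=b\cdot\xi$.

Set $u=v_0$, $\dot v=\partial_tv_t|_{t=0}$ and $X(x)=Ax-b$. Since $\operatorname{div}X=0$, we get for every $\xi$
$$0=\int_\Omega e^{\xi\cdot x}\big((\xi\cdot X)u^2+2u\dot v\big)=2\int_\Omega e^{\xi\cdot x}\,u\,(\dot v-X\cdot\nabla u).$$
Exponentials span a dense subspace of $C(K)$, and $u>0$ in $\Omega$. So $X\cdot\nabla u=\dot v\in H^1_0(\Omega)$.

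As $\Omega$ is convex, $u\in H^2(\Omega)$ [Gr, Theorem 3.2.1.2], and the trace of $\nabla u$ is $(\partial_\nu u)\nu$. Almost every boundary point of a convex body is touched by an interior ball [Mc]. By Hopf's lemma, $\partial_\nu u\ne0$ almost everywhere. Hence $X\cdot\nu=0$ almost everywhere on $\partial K$.

Finally, $X=\nabla\phi$ with $\phi(x)=\frac12Ax\cdot x-b\cdot x$. Thus
$$\int_\Omega|X|^2=\int_\Omega\operatorname{div}(\phi X)=0,$$
which contradicts $A\ne0$. ∎

### 3.2 Blaschke–Santaló diagrams

Every convex body satisfies $\operatorname{diam}(K)\le C_NP(K)^{N-1}/|K|^{N-2}$ [EFT, Lemma 4.1]. So the class
$$\mathcal C=\{K\in\mathcal K^N,\ |K|=V_0,\ P(K)\le p_0\}$$
is compact up to translations.

**Proof of Corollary 1.2:** The claims about (4) follow from Theorem 1.1 (ii)–(iv) with $R=0$.

Let $K^*$ solve (5). If $n\ge2$, take $p_0$ so large that $\mathcal C$ contains a body whose $\lambda_n$ exceeds the threshold in (iii). By Proposition 3.3 if $n=1$, and by Proposition 3.1 otherwise, a maximizer of $\lambda_n$ in $\mathcal C$ is not a local maximizer among all bodies of volume $V_0$. So every maximizer in $\mathcal C$ has perimeter exactly $p_0$.

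It follows that $K^*$ is such a maximizer, and that it solves (4) with $\ell_0=\lambda_n(K^*)$. We conclude by (iv) if $n=1$, and by (iii) otherwise. ∎

The next result was proved for $N=2$ in [FL].

**Theorem 3.5.** *Let $N\ge2$ and let $B$ be a ball of volume $1$. There are continuous, strictly increasing functions $f,g$ on $[P(B),+\infty)$ such that*
$$\{(P(K),\lambda_1(K)),\ K\in\mathcal K^N,\ |K|=1\}=\{(p,y),\ p\ge P(B),\ f(p)\le y\le g(p)\}.$$
*Every body of volume $1$ with $\lambda_1(K)=g(P(K))$ is $C^{1,1}$.*

*Proof.* Let $\mathcal S_p=\{K\in\mathcal K^N,\ |K|=1,\ P(K)=p\}$. We use two deformations.

First, by (10), $t\mapsto P(e^{tA_1}K)$ is convex and analytic, and it tends to $+\infty$ as $t\to\pm\infty$. So it is strictly convex, and $\mathcal S_p\neq\emptyset$ for all $p\ge P(B)$.

Second, let $K^{(s)}$ be the dilate of $K+sB$ of volume $1$. Up to a constant factor, $P(K^{(s)})$ is the derivative of the concave function $s\mapsto|K+sB|^{1/N}$. It is analytic in $s$ and tends to $P(B)$ as $s\to\infty$. So it is strictly decreasing unless $K$ is a ball.

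**Continuity:** Let $f(p)$ and $g(p)$ be the minimum and maximum of $\lambda_1$ on $\mathcal S_p$. If $p_j\to p$, the two deformations show that every element of $\mathcal S_p$ is a limit of elements of $\mathcal S_{p_j}$. Together with compactness, this gives the continuity of $f$ and $g$.

**Monotonicity:** The proof of Corollary 1.2 shows that $g$ is strictly increasing, and it gives the regularity claim.

For $f$, recall that $\lambda_1(K)\ge\pi^2/(4\varrho^2)$, where $\varrho$ is the inradius [Pro], and that $\varrho\le N|K|/P(K)$. Hence $\lambda_1$ attains its minimum on $\bigcup_{p'\ge p}\mathcal S_{p'}$. By Proposition 3.4, no minimizer has perimeter larger than $p$. So $f$ is strictly increasing.

**Intermediate values:** Let $p>P(B)$ and $K,K'\in\mathcal S_p$. Exchanging the first two coordinates turns $A_1$ into $-A_1$. After isometries, we may thus assume that $P(e^{tA_1}K)$ and $P(e^{tA_1}K')$ increase for $t\ge0$.

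For $\theta\in[0,1]$, let $C_\theta$ be the dilate of $(1-\theta)K+\theta K'$ of volume $1$. These bodies contain balls of a common radius. So for $T$ large, $P(e^{TA_1}C_\theta)\ge p$ for all $\theta$. This gives a path from $K$ to $K'$, through $e^{TA_1}K$ and $e^{TA_1}K'$, along which $P\ge p$.

Replace each body $C$ on this path by the unique $C^{(s)}$ lying in $\mathcal S_p$. The parameter $s$ depends continuously on $C$, so we obtain a path from $K$ to $K'$ in $\mathcal S_p$. Therefore $\lambda_1(\mathcal S_p)$ is an interval. ∎

### 3.3 Optimality of the results

**The conclusion of Theorem 1.1 (i):** By Theorem 2.2, any body $D=L+rW$ minimizes $P_W(K)-\frac Nr|K|$ among convex bodies $K\subset D$. The optimal shapes in (i) are thus exactly the $W$-regular bodies.

**The radius in Theorem 2.2:** Let $N=2$ and $K=rW$. For $K'\subset K$, the Wulff inequality $P_W(K')\ge2\sqrt{|W||K'|}$ gives
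$$P_W(K)-P_W(K')\le\frac{2\sqrt{|W|}}{\sqrt{|K|}+\sqrt{|K'|}}\,|K\setminus K'|.$$
So for every $\Lambda>1/r$, the body $K$ is a $(\Lambda,\varepsilon)$-quasi-minimizer for some $\varepsilon$. In the plane, the radius $1/\Lambda$ therefore cannot be increased, whatever $W$ is.

**Exceptional levels:** Let $D$ be the disjoint union of a closed unit cube and a closed box of volume $2$ and thickness $\eta<1/N$. Take $P_W=P$, $R=0$, $G(K)=|K|$ and $\mathcal A=\mathcal A_1$. A convex body of volume $1$ in the thin box has perimeter at least $2/\eta>2N$. So the solution of (3) for $\ell=1$ is the cube, and "almost every" cannot be dropped in (ii).

One should also expect an exceptional level in (4) when $N=n=2$, namely the lowest one. Under a finiteness assumption on the flat parts of the boundary, the solutions at that level are $C^{1,1/2}$ and no better [La].

## 4 Appendix

### Proof of Proposition 3.4

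The idea that continuous Steiner symmetrization lowers the Dirichlet energy at a linear rate, unless the function has a symmetry, is due to Brock [Br]. For convex domains there is a direct argument.

If $K$ had a hyperplane of symmetry in every direction, these hyperplanes would all contain its centroid, and $K$ would be a ball. So we can choose coordinates $(x',z)$ such that $K$ has no horizontal hyperplane of symmetry.

Let $u$ be either the positive normalized first eigenfunction or the torsion function of $\Omega$. It is analytic in $\Omega$, vanishes continuously on $\partial\Omega$, and is log-concave [BL, Ke]. On each vertical chord, $\log u$ is concave and analytic, and it tends to $-\infty$ at both ends. So it has exactly one critical point there.

Let $\Omega'$ be the projection of $\Omega$ on $\mathbb R^{N-1}$. Consider the connected open set
$$U=\{(x',s),\ x'\in\Omega',\ 0<s<\max_zu(x',z)\}.$$
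For $(x',s)\in U$, write $\{u(x',\cdot)>s\}=(a(x',s),b(x',s))$. By the implicit function theorem, $a$ and $b$ are smooth, and $\partial_sa>0>\partial_sb$.

Define $a_t,b_t$ by (11), and define $u^t$ on $\operatorname{Int}K^t$ by $\{u^t(x',\cdot)>s\}=(a_t,b_t)$. Then $u^t$ is equimeasurable with $u$. As functions of $(x',\log s)$, $a_t$ is convex and $b_t$ is concave. So $u^t$ is log-concave, hence locally Lipschitz. For $s>0$, the set $\{u^t>s\}$ is compactly contained in $\operatorname{Int}K^t$.

Set $\alpha=\nabla_{x',s}\,a$ and $\beta=-\nabla_{x',s}\,b$. For $p\in\mathbb R^{N-1}$ and $q>0$, let $\Psi(p,q)=(1+|p|^2)/q$. The changes of variables $z=a_t(x',s)$ and $z=b_t(x',s)$ give
$$\mathcal I(t):=\int|\nabla u^t|^2=\int_U\Big[\Psi\big((1-\tfrac t2)\alpha+\tfrac t2\beta\big)+\Psi\big((1-\tfrac t2)\beta+\tfrac t2\alpha\big)\Big]dx'ds.$$
The function $\Psi$ is strictly convex. Thus $\mathcal I$ is convex, and $\mathcal I(1)\le\mathcal I(0)<\infty$, with equality only if $\alpha=\beta$. In that case $a+b$ would be constant on $U$, and $K$ would have a horizontal hyperplane of symmetry.

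Hence $\mathcal I(t)\le\mathcal I(0)-ct$ with $c=\mathcal I(0)-\mathcal I(1)>0$. In particular $u^t\in H^1_0(\operatorname{Int}K^t)$. For the eigenfunction this gives
$$\lambda_1(K^t)\le\mathcal I(t)\le\lambda_1(K)-ct.$$
For the torsion function it gives
$$\tau(K^t)\ge2\int u^t-\mathcal I(t)\ge\tau(K)+ct.\qquad∎$$
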